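# Hybrid Bayesian Belief Contracts at Every Temperature under Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Hybrid Bayesian Belief (PhyB) evaluates a policy by sampling $N$ dynamics models, keeping the $k$ with the lowest values, and averaging them with Boltzmann weights. Its posterior depends on the value function it is used to compute, so the objective need not be uniquely defined. The existing guarantee requires a temperature far above the disagreement among models. We show that, for Dirichlet beliefs, averaging over the ensemble removes this requirement. If every Dirichlet parameter is at least one, the Bellman operator is a monotone $\gamma$-contraction for all $N$, all $k$ and every temperature. The threshold is exact: one parameter below one permits three fixed points. The contraction extends to a class of regularizers that includes Tsallis entropies of index above one, and it fails for every index in $(0,1)$. It also fails for finite model pools at the published hyperparameters. Finally, a Dirichlet mixing step restores contraction for an arbitrary prior, and Bregman-regularized policy iteration then converges to the optimal value.

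## 1. Introduction

Offline reinforcement learning (RL) must choose a policy from data that do not identify the dynamics. Bayesian methods express this ambiguity as a belief over models and obtain pessimism by favoring unfavorable ones. Guo et al. (2022) draw $N$ models at each step and use the $k$-th worst. PhyB, introduced by Lin et al. (2026a), combines all of the $k$ worst models, with weights proportional to $\exp(-q/\lambda)$, where $q$ is the value a model predicts.

This construction is circular. The value function determines the reweighted belief, which in turn determines the value function. For a single order statistic the circularity is harmless, because order statistics are monotone. Boltzmann averages are not monotone, and their Bellman equations can have several solutions (Asadi & Littman, 2017).

The contraction proof for PhyB therefore assumes $\lambda>\gamma\Delta_{\max}/(2(1-\gamma))$, where $\Delta_{\max}$ bounds the spread of predicted values (Lin et al., 2026a, Appendix A). At the published values $\lambda=0.33$ and $\gamma=0.99$, the models must agree to within $1/150$. That analysis treats one ensemble at a time. The algorithm, however, draws a new ensemble at every iteration, and its posterior is defined by averaging over these draws.

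This suggests a question: *For which beliefs does resampling the ensemble make the PhyB objective well defined, whatever the temperature?*

We answer it exactly for the Dirichlet family, the conjugate family of tabular Bayesian RL. Our contributions are the following.

**Contraction at Every Temperature.** Dirichlet parameters of at least one give a monotone $\gamma$-contraction, with no condition on $N$, $k$, $\lambda$ or the reward scale. The proof rests on a new comparison inequality for soft selection from a finite sample.

**Sharp Thresholds.** Uniqueness can fail as soon as one Dirichlet parameter is below one, or the Tsallis index of the regularizer is below one. For a finite pool, we give a two-state example in which one policy has self-consistent values differing by a factor of more than three.

**Policy Optimization for Any Prior.** Forming the ensemble from Dirichlet mixtures of sampled models gives a contraction for every prior. Regularized policy iteration then improves monotonically and reaches the optimal value in the limit.

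## 2. Preliminaries and Notations

### 2.1 Markov Decision Process (MDP) with a Belief over Dynamics

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, $r$ a reward function, and $\gamma\in(0,1)$ a discount factor. Each pair $(s,a)$ carries a belief $\mathbb P_{s,a}$ over next-state distributions $\tau\in\Delta(\mathcal S)$. This belief is the prior of PhyB and may already incorporate the offline data. We write $\tau V=\sum_{s'}\tau(s')V(s')$ and $(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a)$. An operator is *monotone* if it preserves the pointwise order.

### 2.2 Stochastic Orders

Let $F$ and $G$ be distribution functions of bounded random variables. We write $F\le_{\rm st}G$ if $G\le F$ pointwise. The *reversed hazard rate order* $F\le_{\rm rh}G$ means

$$
G(x)F(y)\le G(y)F(x)\qquad\text{for all }x\le y. \tag{1}
$$

Letting $y\to\infty$ shows that it implies $F\le_{\rm st}G$. See Shaked & Shanthikumar (2007).

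## 3. Hybrid Belief with Dirichlet Priors

We first define the operator, keeping the dependence of the posterior on the value function, and then analyze it.

### 3.1 Formulation

**Definition 1 (Hybrid Weights).** Fix $1\le k\le N$ and $\lambda>0$. Let $f$ be continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $f''>0$. For $x\in\mathbb R^N$, let $K$ index its $k$ smallest entries, with ties broken uniformly. The weights $\alpha(x)$ vanish outside $K$ and solve

$$
\min_{\alpha\in\Delta(K)}\ \sum_{i\in K}\big[\alpha_ix_i+\lambda f(\alpha_i)\big]. \tag{2}
$$

The backup is $h(x)=\sum_i\alpha_i(x)x_i$. We call $f$ *admissible* if $a\mapsto af''(a)$ is nondecreasing.

PhyB uses the Shannon regularizer $f_1(a)=a\log a$, which is admissible. The Tsallis regularizer $f_p(a)=(a^p-a)/(p-1)$ has $af_p''(a)=pa^{p-1}$. It is admissible for $p>1$ and is not for $0<p<1$.

**Definition 2 (Resampled Bellman Operator).** Given $V$, draw $\tau_1,\dots,\tau_N$ independently from $\mathbb P_{s,a}$ and select $\tau_i$ with probability $\alpha_i(\tau_1V,\dots,\tau_NV)$. The law of the selected model is the *hybrid posterior* $\widetilde{\mathbb P}^V_{s,a}$. Set

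$$
\mathcal H_{s,a}(V)=\mathbb E_{\tau\sim\widetilde{\mathbb P}^V_{s,a}}[\tau V]=\mathbb E\,h(\tau_1V,\dots,\tau_NV),
$$

$$
(\bar{\mathcal B}^\pi Q)(s,a)=r(s,a)+\gamma\,\mathcal H_{s,a}(\pi Q). \tag{3}
$$

Thus $\bar{\mathcal B}^\pi$ is the mean of the one-ensemble backup. A function $Q$ is a fixed point exactly when it is the action-value function of $\pi$ in the process that draws a model from $\widetilde{\mathbb P}^{\pi Q}_{s,a}$ at every step. Fixed points are therefore the self-consistent solutions of the definition of the PhyB objective.

**Definition 3 (Dirichlet Belief).** A belief is a *$\mathrm{Dir}(\theta)$ belief* if it is the law of $\sum_{j=1}^dD_j\nu_j$, where $D\sim\mathrm{Dirichlet}(\theta_1,\dots,\theta_d)$ and the *anchors* $\nu_j\in\Delta(\mathcal S)$ are fixed. It is *regular* if $\min_j\theta_j\ge1$. The anchors, $d$ and $\theta$ may depend on $(s,a)$.

Regular beliefs include the tabular posterior obtained from a uniform prior and any dataset. They also include the Bayesian bootstrap (Rubin, 1981), whose anchors are the observed successors, and known transitions, whose anchors coincide.

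### 3.2 Theoretical Analysis

A single backup is not monotone. For $N=k=2$ and $f=f_1$, the function $h(0,t)=t/(1+e^{t/\lambda})$ rises and then falls. We therefore compare the laws of the predicted values. Appendix A contains all proofs.

**Proposition 1 (Order Transfer).** *Let $f$ be admissible. Draw $X_1,\dots,X_N$ independently from $F$, select $X_i$ with probability $\alpha_i(X)$, and let $\widetilde F$ be the law of the selected value. For all $N$, $k$ and $\lambda$,*

$$
F\le_{\rm rh}G\quad\Longrightarrow\quad\widetilde F\le_{\rm st}\widetilde G .
$$

**Proposition 2 (Dirichlet Means).** *Let $D\sim\mathrm{Dirichlet}(\theta)$ with $\min_j\theta_j\ge1$, and let $F_v$ be the law of $\sum_jD_jv_j$. If $v\le\bar v$ coordinatewise, then $F_v\le_{\rm rh}F_{\bar v}$.*

Raising $V$ always raises the law of $\tau V$ in the order $\le_{\rm st}$. Under a regular belief it does so in the stronger order that Proposition 1 requires.

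**Theorem 1 (Contraction at Every Temperature).** *Suppose all beliefs are regular and $f$ is admissible. For all $1\le k\le N$, $\lambda>0$ and $\pi$, the operator $\bar{\mathcal B}^\pi$ is monotone and*

$$
\|\bar{\mathcal B}^\pi Q-\bar{\mathcal B}^\pi Q'\|_\infty\le\gamma\|Q-Q'\|_\infty .
$$

*It has a unique fixed point $Q^\pi$, and hence a unique self-consistent hybrid posterior. With $V^\pi=\pi Q^\pi$, some deterministic policy attains $V^*(s)=\max_\pi V^\pi(s)$ at every state.*

**Remark (Sampled Updates).** A backup computed from a fresh ensemble is an unbiased estimate of $\bar{\mathcal B}^\pi Q$, with error at most $2\|Q\|_\infty$. The stochastic approximation theorem for sup-norm contractions (Tsitsiklis, 1994) therefore applies. Tabular updates converge almost surely to $Q^\pi$ if, at each pair, the step sizes lie in $[0,1]$, have infinite sum, and have finite sum of squares.

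**Remark (No Robust Representation).** Robust MDPs and convex risk measures give concave backups. The map $\mathcal H_{s,a}$ need not be concave or convex. Take $N=k=2$, $f=f_1$, the uniform belief on two successors, and $V=(0,t)$. Then $\mathcal H_{s,a}(V)-t/3$ is zero at $t=0$, is positive for $t>0$, and tends to zero as $t\to\infty$.

**Theorem 2 (Monotonicity of Pessimism).** *Under the assumptions of Theorem 1, $Q^\pi$ is nonincreasing in $N$ for fixed $k$, and nondecreasing in $k$ for fixed $N$.*

**Remark.** Lin et al. (2026a) obtain the analogous statement for one-ensemble fixed points under the condition $\lambda\ge\Delta_{\max}$. Theorem 2 holds for every $\lambda>0$.

## 4. Regularized Policy Optimization with Dirichlet Mixing

### 4.1 Bregman-Regularized Policy Iteration

We use the potential of Lin et al. (2026a), namely $\psi(p)=\frac{1-\omega}{2}\|p\|_2^2+\omega\sum_ap_a\log p_a$ with $\omega\in[0,1]$. Let $D_\psi$ be its Bregman divergence and let $\beta>0$. Given $\pi_i$, solve

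$$
\widehat Q_i(s,a)=r(s,a)+\gamma\mathcal H_{s,a}(\widehat V_i),\qquad
\widehat V_i(s)=\max_{p\in\Delta(\mathcal A)}\big\{\langle\widehat Q_i(s,\cdot),p\rangle-\beta D_\psi(p,\pi_i(\cdot|s))\big\}, \tag{4}
$$

and let $\pi_{i+1}(\cdot|s)$ be the maximizer.

**Theorem 3 (Global Convergence).** *Under the assumptions of Theorem 1, let $\pi_0$ have full support. Then Eq. (4) has a unique solution at each iteration, $V^{\pi_{i+1}}\ge V^{\pi_i}$, and $V^{\pi_i}\to V^*$.*

### 4.2 Algorithmic Implementation

In deep RL the prior is usually uniform on a pool of trained networks. The following backup brings any prior within the scope of Theorem 1.

> **Algorithm 1: Hybrid backup with Dirichlet mixing.**
> 1. Draw anchors $\nu_1,\dots,\nu_d$ from the prior and compute $v_j=\nu_jV$.
> 2. Independently draw $D^1,\dots,D^N$ from $\mathrm{Dirichlet}(1,\dots,1)$.
> 3. Set $x_i=\sum_jD^i_jv_j$ and return $r(s,a)+\gamma h(x)$.

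**Corollary 1 (Arbitrary Priors).** *For any prior, any $d\ge1$ and any admissible $f$, Theorems 1–3 hold when $\mathcal H_{s,a}(V)$ is defined as the expectation of $h(x)$ in Algorithm 1.*

**Remark.** The backup evaluates $d$ models, regardless of $N$. Mixing changes the belief and narrows the ensemble, so a given pair $(N,k)$ no longer represents the same level of pessimism.

## 5. Counterexamples

We test the assumptions of Theorem 1 through three research questions (RQs).

**Model Pools (RQ1):** Does resampling from a finite pool suffice?

**Dirichlet Parameters (RQ2):** Can the threshold one be lowered?

**Regularizers (RQ3):** Can admissibility be dropped?

All three answers use the same *two-state MDP*. It has one action and states $s,g$. State $g$ is absorbing with reward $(1-\gamma)R$, so its value is $R$. State $s$ has reward zero. A model is described by its probability $\xi$ of moving from $s$ to $g$.

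### 5.1 Model Pools (RQ1)

**Theorem 4 (Three Values for One Policy).** *Let $f=f_1$, $N=10$, $k=5$, $\gamma=0.99$ and $R=7\lambda$. Let the prior be uniform on $100$ models, half with $\xi=0$ and half with $\xi=1$. Then $\bar{\mathcal B}^\pi$ has at least three fixed points. One has $V(s)>0.8R$ and another has $V(s)<0.22R$.*

With $\lambda=0.33$, these are the published hyperparameters of PhyB. An average of $\gamma$-contractions is a $\gamma$-contraction, so the one-ensemble contraction theorem of Lin et al. (2026a) cannot hold without a temperature condition. By Corollary 1, Algorithm 1 has a unique fixed point on the same pool.

### 5.2 Dirichlet Parameters (RQ2)

**Theorem 5 (Exact Threshold).** *Fix $f=f_1$, $\lambda>0$, $d\ge2$ and $\theta\in(0,\infty)^d$. The following are equivalent.*

1. *$\min_j\theta_j\ge1$.*
2. *$\bar{\mathcal B}^\pi$ is a $\gamma$-contraction for all $N,k,\pi$ and all MDPs with $\mathrm{Dir}(\theta)$ beliefs.*
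3. *$\bar{\mathcal B}^\pi$ has a unique fixed point for all $N,k,\pi$ and all such MDPs.*

*Moreover, suppose $\min_j\theta_j<1$ and $k_N/N\to\kappa\in(0,1]$. Then one two-state MDP with $\mathrm{Dir}(\theta)$ beliefs has at least three fixed points at $(N,k_N)$ for all large $N$.*

**Remark (Uniform and Jeffreys Priors).** The uniform prior gives a well-defined objective after every dataset. Under the Jeffreys prior, whose parameters equal $1/2$, one unobserved successor violates condition 1, however often the others have been observed.

### 5.3 Regularizers (RQ3)

**Theorem 6 (Shannon Entropy Is the Boundary).** *Fix $f=f_p$ with $0<p<1$, and any $\lambda>0$, $d\ge2$ and $\theta\in(0,\infty)^d$. For every sufficiently large $N=k$, some two-state MDP with $\mathrm{Dir}(\theta)$ beliefs has at least three fixed points.*

Within the Tsallis family, the conclusion of Theorem 1 thus holds exactly for $p\ge1$.

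## 6. Related Works

### 6.1 Value-Dependent Beliefs in Bayesian RL

Guo et al. (2022) introduced the expectation over fresh ensembles used in Eq. (3). They proved contraction and monotonicity in $N$ and $k$ for a single order statistic. Bayesian risk MDPs apply a monotone risk functional to the posterior (Wang & Zhou, 2023). In both settings the backup is monotone under every belief. Our backup is monotone only after averaging, and only for suitable beliefs.

For weights that depend on the values themselves, the guarantees we know of assume weak feedback. This is the case in Lin et al. (2026a). It is also the case in Lin et al. (2026b), who weight models by Bellman residuals and give an example with several fixed points for that rule. Asadi & Littman (2017) restore contraction by replacing the Boltzmann average with a log-mean-exp. Theorem 1 keeps the Boltzmann average, so the backup remains an expectation under the hybrid posterior.

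### 6.2 Stochastic Orders and Soft Selection

For $f=f_1$ and $k=N\to\infty$, the backup becomes an Esscher mean, which is known not to be monotone (van Heerwaarden et al., 1989). In this limit, Proposition 1 reduces to a classical comparison of weighted distributions (Capéraà, 1988). The difficulty at finite $N$ is that the normalizer is random and changes with the law. After a change of sign, the case $k=N$, $f=f_1$ is soft best-of-$N$ sampling, whose convergence to the tilted law is studied by Mayrink Verdun et al. (2025). We are not aware of an earlier finite-sample comparison of the kind in Proposition 1.

Proposition 2 combines two classical ideas: Geary's (1944) formula for the density of a ratio, and the preservation of orders under log-concave convolution (Keilson & Sumita, 1982). Given Theorem 1, the proof of Theorem 3 follows the usual mirror-descent argument for MDPs (Geist et al., 2019).

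## 7. Discussion and Conclusion

Whether PhyB defines a unique objective depends on the shape of its prior. Within the Dirichlet family, uniqueness for all hyperparameters holds exactly when every parameter is at least one, and mixing extends the guarantee to other priors. The counterexamples in Theorems 5 and 6 use large ensembles and a discount factor chosen close to one. For a fixed pair $(N,k)$ the threshold may be lower, and we do not determine it. Our results concern tabular value functions, and we have not evaluated Algorithm 1 empirically.

## Appendix A. Proofs

### A.1 Order Transfer

**Lemma 1 (Form of the Weights).** *Let $f$ be admissible. There is a nondecreasing function $\varphi\ge0$ such that $\alpha_i(x)=\varphi(z-x_i/\lambda)$ for $i\in K$, where $z$ is the unique number making these weights sum to one. Moreover,*

$$
\varphi(b+\delta)\varphi(a)\le\varphi(b)\varphi(a+\delta)\qquad(a\le b,\ \delta\ge0). \tag{5}
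$$

*Proof.* The function $\chi(u)=f'(e^u)$ has the positive nondecreasing derivative $e^uf''(e^u)$. It is therefore a convex increasing bijection from $\mathbb R$ onto $(f'(0+),\infty)$. Set $\varphi=\exp\circ\chi^{-1}$ on this interval and $\varphi=0$ elsewhere.

Then $\varphi$ is continuous, is strictly increasing where it is positive, and has limits $0$ and $\infty$. Hence $z$ exists and is unique. Since $\varphi(w)$ minimizes $f(a)-wa$ over $a\ge0$, the stated weights solve Eq. (2).

If $\varphi(a)=0$, Eq. (5) is immediate. Otherwise it follows from the concavity of $\log\varphi=\chi^{-1}$. ∎

For $y\in\mathbb R$, define

$$
u_y(x)=\sum_i\alpha_i(x)\mathbf 1\{x_i\le y\}.
$$

This depends only on the multiset of the $k$ smallest entries of $x$, and $\widetilde F(y)=\mathbb E\,u_y(X)$. Let $x^{i,c}$ denote $x$ with $x_i$ replaced by $\max(x_i,c)$.

**Lemma 2 (Raising a Random Entry).** *Let $f$ be admissible. For all $x\in\mathbb R^N$ and $c,y\in\mathbb R$,*

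$$
\frac1N\sum_{i=1}^Nu_y(x^{i,c})\le u_y(x).
$$

*Proof.* Order the entries so that $x_1\le\dots\le x_N$, and suppose first that $k<N$. Raising an entry with $i>k$ leaves the bottom-$k$ multiset unchanged. Raising an entry with $i\le k$ replaces $x_i$ in that multiset by $\max(x_i,c')$, where $c'=\min(c,x_{k+1})$. It is therefore enough to treat $k=N$.

Write

$$
\alpha=\alpha(x),\quad\alpha^i=\alpha(x^{i,c}),\quad A=u_y(x),\quad A_i=u_y(x^{i,c}),\quad L=\{j:x_j\le y\}.
$$

Let $z$ and $z_i$ be the normalizers of $x$ and $x^{i,c}$. Since $\varphi$ is nondecreasing, $z_i\ge z$.

*Case 1: $y\ge c$.* Entries outside $L$ are unchanged, and their weights do not decrease. Hence $A_i\le A$ for every $i$.

*Case 2: $y<c$.* Now $A_i=\sum_{j\in L\setminus\{i\}}\alpha^i_j$. If $L$ is empty or $A=1$, then $A_i\le A$. Otherwise $0<A<1$, because the smallest entry has positive weight. In particular, every $\alpha_i<1$.

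For $j\in L\setminus\{i\}$ and $l\notin L\cup\{i\}$ we have $x_j<x_l$. Eq. (5) with $\delta=z_i-z$ gives $\alpha^i_j\alpha_l\le\alpha_j\alpha^i_l$. Put $a_i=A-\alpha_i\mathbf 1_L(i)$ and sum over $j$ and $l$:

$$
A_i(1-\alpha_i-a_i)\le a_i(1-A_i).
$$

Thus $A_i(1-\alpha_i)\le a_i$, or equivalently

$$
A_i-A\le\frac{\alpha_i\,(A-\mathbf 1_L(i))}{1-\alpha_i}.
$$

Let $\alpha_*=\min_{j\in L}\alpha_j$. For $i\in L$, the numerator is nonpositive and $\alpha_i\ge\alpha_*$. For $i\notin L$, it is nonnegative and $\alpha_i\le\alpha_*$. In both cases, replacing the denominator by $1-\alpha_*$ can only increase the fraction. Therefore

$$
\sum_i(A_i-A)\le\frac{1}{1-\alpha_*}\sum_i\alpha_i\,(A-\mathbf 1_L(i))=0.\qquad∎
$$

**Lemma 3 (Maximum Representation).** *$F\le_{\rm rh}G$ if and only if $G$ is the law of $\max(X,Z)$, where $X\sim F$ and $Z$ is bounded and independent of $X$. In particular, $\le_{\rm rh}$ is transitive.*

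*Proof.* We include this standard fact for completeness. The representation says that $G=FC$ for a distribution function $C$, which implies Eq. (1).

Conversely, assume Eq. (1) and let $x_0=\inf\{x:F(x)>0\}$. On $(x_0,\infty)$, the ratio $C=G/F$ is nondecreasing, right-continuous and eventually equal to one. Set $C(x_0)=C(x_0+)$ and $C=0$ below $x_0$. Then $G=FC$ everywhere, by right-continuity at $x_0$ and by $G\le F$ below it. ∎

**Proof of Proposition 1.** Let $F_t=(1-t)F+tG$. Eq. (1) is linear in $F$, so $F_t\le_{\rm rh}G$. Fix $y$. The function $U(t)=\int u_y\,dF_t^{\otimes N}$ is a polynomial in $t$.

Fix $t<1$ and let $X_1,\dots,X_N$ be independent with law $F_t$. By Lemma 3, there is an independent $Z$ with $\max(X_1,Z)\sim G$. Since $u_y$ is symmetric and $G-F=(G-F_t)/(1-t)$,

$$
U'(t)=\frac{N}{1-t}\,\mathbb E\big[u_y(X^{1,Z})-u_y(X)\big]
=\frac{1}{1-t}\,\mathbb E\sum_{i=1}^N\big[u_y(X^{i,Z})-u_y(X)\big].
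$$

Lemma 2 gives $U'(t)\le0$. Hence $\widetilde G(y)=U(1)\le U(0)=\widetilde F(y)$. ∎

### A.2 Dirichlet Means

We use two consequences of Prékopa (1973). A nonconstant linear functional of a log-concave random vector has a log-concave density. The distribution function of a log-concave density is log-concave. We also use that a log-concave density on $\mathbb R$ is bounded, and is continuous except possibly at the endpoints of its support.

**Proof of Proposition 2.** By transitivity and relabeling, assume that $v$ and $\bar v$ differ only in that $v_1<\bar v_1$. If either vector has all coordinates equal to some $c$, then $F_{\bar v}=0$ below $c$ and $F_v=1$ from $c$ onward, so Eq. (1) holds.

Otherwise $d\ge2$. The Dirichlet density is log-concave because every $\theta_j\ge1$. Hence $F_v$ and $F_{\bar v}$ are Lipschitz, and they are differentiable at every $x\notin\{v_1,\dots,v_d,\bar v_1\}$. Fix such an $x$.

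Write $D_j=\Gamma_j/S$, where the $\Gamma_j\sim\mathrm{Gamma}(\theta_j,1)$ are independent and $S=\sum_j\Gamma_j$. The sum $S$ is independent of $D$, and $\mathbb E[1/S]=1/(n-1)$, where $n=\sum_j\theta_j\ge2$.

Let $J$ be the distribution function of $\sum_{j\ge2}(v_j-x)\Gamma_j$. This variable has a log-concave density, so $J$ is Lipschitz and log-concave. Therefore

$$
J'(s)J(t)\ge J'(t)J(s)\qquad\text{for almost all }s<t. \tag{6}
$$

Set $T=(x-v_1)\Gamma_1$ and $\bar T=(x-\bar v_1)\Gamma_1$. Compute $\Pr\big(\sum_j(v_j-x)\Gamma_j\le w\big)$ in two ways, conditioning on $S$ and on $\Gamma_1$:

$$
\mathbb E\,F_v(x+w/S)=\mathbb E\,J(w+T).
$$

Evaluate and differentiate at $w=0$. Dominated convergence applies because both functions are Lipschitz, $1/S$ is integrable, and $T$ has a density. We obtain

$$
F_v(x)=\mathbb E\,J(T),\qquad F_v'(x)=(n-1)\,\mathbb E\,J'(T). \tag{7}
$$

The same identities hold for $\bar v$ and $\bar T$, with the same $J$.

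The densities $g$ and $\bar g$ of $T$ and $\bar T$ satisfy

$$
\bar g(s)g(t)\ge g(s)\bar g(t)\qquad\text{for almost all }s<t. \tag{8}
$$

To see this, put $c=x-v_1$ and $\bar c=x-\bar v_1<c$. If $c$ and $\bar c$ have the same sign, both densities live on one half-line. There $g(t)/\bar g(t)\propto\exp\big(t(c-\bar c)/(c\bar c)\big)$, which is increasing. If $\bar c<0<c$, the right side of Eq. (8) vanishes.

Combining Eqs. (6)–(8),

$$
\frac{F_{\bar v}'(x)F_v(x)-F_v'(x)F_{\bar v}(x)}{n-1}
=\iint_{s<t}\big[J'(s)J(t)-J'(t)J(s)\big]\big[\bar g(s)g(t)-g(s)\bar g(t)\big]\,ds\,dt\ \ge0 .
$$

On $\{F_v>0\}$, the locally Lipschitz ratio $F_{\bar v}/F_v$ is thus nondecreasing. Where $F_v=0$, we also have $F_{\bar v}=0$. This proves Eq. (1). ∎

### A.3 Contraction and Policy Optimization

We use the following *comparison principle*. If $\mathcal T$ is a monotone contraction and $V\le\mathcal TV$, then iterating $\mathcal T$ shows that $V$ lies below its fixed point. The same holds with both inequalities reversed.

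**Proof of Theorem 1.** Let $V\le\bar V$. The vectors $v_j=\nu_jV$ and $\bar v_j=\nu_j\bar V$ satisfy $v\le\bar v$. Propositions 2 and 1 give $\widetilde F_v\le_{\rm st}\widetilde F_{\bar v}$. Taking means gives $\mathcal H_{s,a}(V)\le\mathcal H_{s,a}(\bar V)$.

Adding a constant to all entries does not change the minimizer in Eq. (2), so $\mathcal H_{s,a}(V+c)=\mathcal H_{s,a}(V)+c$. For arbitrary $V,V'$, take $c=\|V-V'\|_\infty$ and apply monotonicity to $V'-c\le V\le V'+c$. This yields

$$
|\mathcal H_{s,a}(V)-\mathcal H_{s,a}(V')|\le\|V-V'\|_\infty .
$$

Hence $\bar{\mathcal B}^\pi$ is a monotone $\gamma$-contraction and has a unique fixed point.

The operators

$$
(\mathcal T^\pi V)(s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma\mathcal H_{s,a}(V)\big],\qquad
(\mathcal T^*V)(s)=\max_a\big[r(s,a)+\gamma\mathcal H_{s,a}(V)\big]
$$

are also monotone $\gamma$-contractions, and $V^\pi$ is the fixed point of $\mathcal T^\pi$. Since $\mathcal T^\pi\le\mathcal T^*$, the fixed point of $\mathcal T^*$ dominates every $V^\pi$. A deterministic greedy policy attains it, so it equals $V^*$. ∎

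**Proof of Theorem 2.** Draw $N+1$ values, and apply Lemma 2 with $c$ above their support. Since $k\le N$, raising an entry to $c$ has the same effect on the bottom-$k$ multiset as deleting it. Taking expectations shows that the selected value is stochastically smaller with $N+1$ draws than with $N$. So $\mathcal H_{s,a}(V)$ is nonincreasing in $N$.

Passing from $k$ to $k+1$ adds a nonnegative term to the normalization in Lemma 1. The normalizer and the old weights therefore do not increase. The released weight moves to an entry at least as large as the old ones, so $h$ does not decrease.

The comparison principle transfers both inequalities to $Q^\pi$. ∎

**Proof of Theorem 3.** Eq. (4) says that $\widehat V_i$ is a fixed point of an operator $\widehat{\mathcal T}_i$. The regularized maximum is monotone in $\widehat Q_i$ and commutes with adding constants. Thus $\widehat{\mathcal T}_i$ is a monotone $\gamma$-contraction, and the solution is unique. When $\omega>0$, all maximizers have full support, so every divergence below is finite.

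Choosing $p=\pi_i(\cdot|s)$ shows that $\widehat{\mathcal T}_i\ge\mathcal T^{\pi_i}$. Dropping the penalty shows that $\widehat V_i\le\mathcal T^{\pi_{i+1}}\widehat V_i$. By comparison,

$$
V^{\pi_i}\le\widehat V_i\le V^{\pi_{i+1}}\le V^* .
$$

Both sequences therefore increase to a common limit $V_\infty\le V^*$. Also $\widehat Q_i\to Q_\infty$, where $Q_\infty(s,a)=r(s,a)+\gamma\mathcal H_{s,a}(V_\infty)$.

First-order optimality of $\pi_{i+1}$ and the three-point identity (Chen & Teboulle, 1993) give, for every $p\in\Delta(\mathcal A)$,

$$
\langle\widehat Q_i(s,\cdot),p\rangle-\widehat V_i(s)\le\beta D_\psi(p,\pi_i(\cdot|s))-\beta D_\psi(p,\pi_{i+1}(\cdot|s)).
$$

The partial sums of the right side are at most $\beta D_\psi(p,\pi_0(\cdot|s))<\infty$. Averaging over $i$ yields $\langle Q_\infty(s,\cdot),p\rangle\le V_\infty(s)$. Hence $\mathcal T^*V_\infty\le V_\infty$, and comparison gives $V^*\le V_\infty$. ∎

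**Proof of Corollary 1.** Conditional on the anchors, the ensemble consists of independent draws from a regular belief. The conditional mean of $h(x)$ is thus monotone in $V$, commutes with adding constants, and has the stated monotonicity in $N$ and $k$. Averaging over the anchors preserves these properties. The rest of the proofs of Theorems 1–3 uses only them. ∎

### A.4 Counterexamples

In the two-state MDP, let $\xi_1,\dots,\xi_N$ be independent draws from the belief, and set

$$
m(t)=\mathbb E\,h(t\xi_1,\dots,t\xi_N),\qquad\Psi(t)=t+\frac{\gamma}{1-\gamma}\,m(t).
$$

**Lemma 4 (Fixed Points of the Two-State MDP).** *Fixed points correspond to solutions of $\Psi(t)=R$ through $V(s)=R-t$. If $0<t_1<t_2$ and $\Psi(t_1)>R>\Psi(t_2)$, there are solutions in $(0,t_1)$, $(t_1,t_2)$ and $(t_2,\infty)$. Such $\gamma$ and $R$ exist whenever $m(t_1)>m(t_2)$.*

*Proof.* A fixed point has $V(g)=R$. With $t=R-V(s)$, model $i$ predicts $V(s)+t\xi_i$. The equation at $s$ is $V(s)=\gamma(V(s)+m(t))$, which is $\Psi(t)=R$.

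The function $\Psi$ is continuous, $\Psi(0)=0$, and $\Psi(t)\ge t$ for $t\ge0$. The intermediate value theorem gives the three solutions. Finally, if $m(t_1)>m(t_2)$, then $\Psi(t_1)>\Psi(t_2)$ for $\gamma$ close to one. ∎

**Proof of Theorem 4.** The number $b$ of sampled models with $\xi=0$ is $\mathrm{Binomial}(10,1/2)$. For $u\ge0$ we obtain $\Psi(\lambda u)=\lambda u\,(1+99w(u))$, where

$$
w(u)=\frac1{1024}\sum_{b=0}^4\binom{10}{b}\frac{5-b}{be^u+5-b}.
$$

Direct evaluation gives

$$
1024\,w(\log4)=1+5+\tfrac{135}{11}+\tfrac{120}{7}+\tfrac{210}{17}>47,
$$

$$
1024\,w(\log240)=1+\tfrac{10}{61}+\tfrac{45}{161}+\tfrac{120}{361}+\tfrac{210}{961}<2 .
$$

Since $1.38<\log4<1.39$ and $5.48<\log240<5.49$, we have $\Psi(\lambda\log4)>7.6\lambda$ and $\Psi(\lambda\log240)<6.6\lambda$. Lemma 4 applies with $R=7\lambda$. The first solution has $V(s)>5.61\lambda>0.8R$. The third has $V(s)<1.52\lambda<0.22R$. ∎

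**Proof of Theorem 5.** Theorem 1 gives $1\Rightarrow2$, and Banach's theorem gives $2\Rightarrow3$. It remains to prove the last assertion, which implies $3\Rightarrow1$.

Relabel so that $b=\theta_1<1$, and let $a=\sum_{j\ge2}\theta_j$. At $s$, take $\nu_1=\delta_s$ and $\nu_j=\delta_g$ for $j\ge2$, so that $\xi\sim\mathrm{Beta}(a,b)$. At $g$, take all anchors equal to $\delta_g$. By rescaling rewards, assume $\lambda=1$.

Let $\zeta\in(0,1]$ be the $\kappa$-quantile of $\xi$. By the Glivenko–Cantelli theorem, the empirical law of the $k_N$ smallest draws converges almost surely to the law of $\xi$ given $\xi\le\zeta$. Bounded convergence then gives, for each $t>0$,

$$
m(t)\longrightarrow m_\infty(t)=\frac{t\,I_{a+1}(t)}{I_a(t)},\qquad I_c(t)=\int_0^\zeta e^{-tx}x^{c-1}(1-x)^{b-1}\,dx .
$$

On $[0,\zeta/2]$ we have $(1-x)^{b-1}=1+(1-b)x+O(x^2)$, and the rest of the integral is exponentially small in $t$. Hence, as $t\to\infty$,

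$$
I_c(t)=\frac{\Gamma(c)}{t^c}\Big(1+\frac{(1-b)c}{t}+O(t^{-2})\Big),\qquad m_\infty(t)=a+\frac{a(1-b)}{t}+O(t^{-2}).
$$

Because $b<1$, the function $m_\infty$ approaches $a$ from above. Choose $0<t_1<t_2$ with $m_\infty(t_1)>m_\infty(t_2)$. Then choose $\gamma$ and $R$ so that the strict inequalities of Lemma 4 hold with $m_\infty$ in place of $m$. They persist for all large $N$. ∎

**Proof of Theorem 6.** Use the same anchors, so that $\xi$ has a Beta law. Put $\ell=1/(1-p)>1$ and $\lambda'=\lambda p/(1-p)$, and write $t=\lambda'N^{1/\ell}u$ with $u>0$. Since $f_p'(0+)=-\infty$, all weights in Eq. (2) are positive. Stationarity gives

$$
\alpha_i=\frac1N\,(z+u\xi_i)^{-\ell},\qquad z+u\min_i\xi_i>0 .
$$

Thus $m(t)=\lambda'N^{1/\ell}M(u)$, where $M(u)=\mathbb E\sum_i\alpha_iu\xi_i$. The weights sum to one, so $z\le1$. Consequently

$$
M(1)\ge2^{-\ell}\,\mathbb E\xi=:4\varepsilon .
$$

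On the event $u\min_i\xi_i\le\varepsilon/2$ we have $z>-\varepsilon/2$. Every entry with $u\xi_i>\varepsilon$ then satisfies $z+u\xi_i\ge u\xi_i/2$, and the other entries contribute at most $\varepsilon$ in total. Off this event, the weighted sum is at most $u$. Therefore

$$
M(u)\le\varepsilon+2^\ell\,\mathbb E\big[(u\xi)^{1-\ell}\mathbf 1\{u\xi>\varepsilon\}\big]+u\Pr(u\xi>\varepsilon/2)^N .
$$

The integrand is bounded by $\varepsilon^{1-\ell}$ and tends to zero as $u\to\infty$. Fix $u>1$ so that the second term is below $\varepsilon$. A Beta law gives positive mass to every neighborhood of zero, so the third term is below $\varepsilon$ for all large $N$. Then $M(u)<M(1)$, and Lemma 4 completes the proof. ∎
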